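# A slightly larger Perron root bypasses the NP-hardness of the partition and compensation criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real nonnegative inverse eigenvalue problem (RNIEP) asks which real lists are spectra of nonnegative matrices. Borobia and Canogar proved that every sufficient condition containing the Suleĭmanova–Perfect criterion is NP-hard to check. We ask whether this obstruction survives when the Perron root may be multiplied by $1+\varepsilon$, with the other entries and the order unchanged. For rational lists and each fixed $\varepsilon>0$, we give a polynomial-time sufficient condition that accepts, after this increase, every list satisfying the Suleĭmanova–Perfect, Perfect-1 or Borobia criterion. A quasi-polynomial-time condition does the same for the compensation (Soules) criterion. It rests on a stability theorem. The non-Perron entries of a C-realizable list of length $n$ can be replaced by any real numbers bounded in modulus by the Perron root and having the same first $(\log 2n)^{C(\varepsilon)}$ power sums. The result is realizable once the Perron root is multiplied by $1+\varepsilon$.

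## 1. Introduction

We regard lists as multisets and write $(\lambda_1;\Gamma)$ for the list with first entry $\lambda_1$ and remaining entries $\Gamma$. A list is *realizable* when some entrywise nonnegative matrix has it as its spectrum. Put
$$\Sigma(\Gamma)=\sum_{x\in\Gamma}x,\qquad s_k(\Gamma)=\sum_{x\in\Gamma}x^k,\qquad f_\Gamma(z)=\prod_{x\in\Gamma}(z-x).$$
Logarithms are in base 2.

Following Borobia and Canogar [3], $\Pi_{\mathbb Q}$ is the set of rational lists with nonnegative sum whose first entry equals their largest modulus. Its realizable members form $\Pi_{\rm QNIEP}$. The lists satisfying a sufficient condition, or *criterion*, $\mathcal C$ form $\Pi_{\mathcal C}$, and the rational ones form $\Pi_{\mathcal C(\mathbb Q)}$. The $(X,\Pi_{\mathbb Q})$-Problem is to decide whether a list of $\Pi_{\mathbb Q}$ belongs to $X$.

In [3] the known criteria are sorted into four groups. Group 1 is in P. Group 2 consists of the partition criteria SP, Pe$_1$ and Bo. Group 3 consists of four equivalent recursive criteria, among them the compensation criterion BMS. Groups 2 and 3 are NP-complete. Moreover, the $(X,\Pi_{\mathbb Q})$-Problem is NP-hard whenever
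$$\Pi_{{\rm SP}(\mathbb Q)}\subseteq X\subseteq\Pi_{\rm QNIEP}.$$
So, unless P = NP, no polynomial-time criterion is as strong as SP. Can one be almost as strong? For a set $Y$ of lists and a rational $\varepsilon>0$ define
$$Y^{+\varepsilon}\equiv\{((1+\varepsilon)\lambda_1;\Gamma):(\lambda_1;\Gamma)\in Y\}.$$

> *Given $\varepsilon>0$ and a criterion $\mathcal C$ of Group 2 or 3, is there a tractable set $X$ with $\Pi_{\mathcal C(\mathbb Q)}^{+\varepsilon}\subseteq X\subseteq\Pi_{\rm QNIEP}$?*

We show that there is. For fixed $\varepsilon$, membership in $X$ can be decided in polynomial time for Group 2 (Theorem 4.3) and in quasi-polynomial time for Group 3 (Theorem 6.1). We do not treat Group 4, nor do we approximate the least Perron root of an arbitrary list.

The difficulty is that one allowance $\varepsilon\lambda_1$ must pay for the whole list. The standard tool is a theorem of Guo [14]:

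**(G)** *If a real list $(\lambda_1;\Gamma)$ is realizable with Perron root $\lambda_1$, and $\Gamma'$ is obtained by moving the entries of $\Gamma$ along the real line a total distance at most $t$, then $(\lambda_1+t;\Gamma')$ is realizable.*

This allows only about $\varepsilon\lambda_1/n$ per entry. Packing algorithms do not suffice either. The criterion SP contains bin packing, where the best known polynomial algorithm wastes logarithmically many bins [15], and wasting only a constant number has recently been proved NP-hard [18, 7]. The description of Group 3 by Marijuán and Moro [17] is exact, so it is subject to the hardness theorem of [3].

We use matrices with long Jordan chains, whose eigenvalues can move a large total distance at almost no cost provided that the low power sums barely change. The closest precedents are the theorem of Boyle and Handelman [5] and its constructive version by Laffey [16]. There too power sums govern realizability, but zeros must be appended to the list. Here the order is fixed.

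## 2. A review of the criteria of Groups 2 and 3

**Group 2.** A list $(1;\Gamma)$, with $\Gamma$ in $[-1,1]$ and $1+\Sigma(\Gamma)\ge0$, satisfies:

(a) **SP** [19] if it splits into lists having nonnegative sum and exactly one nonnegative entry.

(b) **Pe$_1$** [19] if $\Gamma=(\beta)\cup\Lambda_1\cup\dots\cup\Lambda_k$ with $\beta\le0$, where each $\Lambda_i$ has nonpositive sum, one entry in $[0,-\beta]$, and all other entries nonpositive.

(c) **Bo** [2] if its negative entries can be grouped into lists with sums $-\ell_1\le\dots\le-\ell_q$ satisfying Kellogg's inequalities. To state these, let $a_1\ge\dots\ge a_p$ be the nonnegative entries of $\Gamma$, put $a_i=0$ for $i>p$, and let $e_i=\max(0,\ell_i-a_i)$. The inequalities are $\sum e_i\le1$, and $a_k+e_1+\dots+e_k\le1$ whenever $k\le p$ and $e_k>0$.

For a nonempty list $B$ put $a(B)=\max(0,\max B)$, and call $e(B)=\max(0,-\Sigma(B))$ its *overflow*. We call $B$ a *block* if it has at most one nonnegative entry and deleting any negative entry leaves a nonnegative sum. Every singleton is a block.

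**Lemma 2.1.** *Let $(1;\Gamma)$ satisfy SP, Pe$_1$ or Bo. Decrease the entries of $\Gamma$ by a total of at most $\varepsilon$, keeping the nonnegative ones nonnegative. The resulting list has a partition into blocks such that*
$$t+\sum_{a(B)\ge t}e(B)\le1+\varepsilon\qquad(0\le t\le1).\tag{1}$$

*Proof.* First we partition $\Gamma$ into lists with at most one nonnegative entry. For SP, delete the first entry from its part. For Pe$_1$, use the given parts, separating any surplus zeros. For Bo, attach $a_i$ to the $i$th group, and let unpaired entries and groups stand alone. In each case the definition gives (1) with right-hand side 1.

Decreasing the entries increases no $a(B)$ and adds at most $\varepsilon$ to the overflows. Finally, if deleting a negative entry from a part leaves a negative sum, make that entry a singleton. This does not increase the left side of (1). Repeat until all parts are blocks. ∎

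**Group 3.** A list is *C-realizable* [4] if it arises from copies of $(0)$ by three moves: taking unions, raising the Perron root, and raising the Perron root by $t$ while changing another entry by $\pm t$. These lists form $\Pi_{\rm BMS}$.

By a *tree* we mean a rooted tree in which every inner node $v$ has two children $v',v''$, and every node has a *value* $\rho_v\ge0$ at least as large as those of its children. The *label* of an inner node is
$$\lambda_v=\rho_{v'}+\rho_{v''}-\rho_v .$$
Note that $|\lambda_v|\le\rho_v$. The *spectrum* of the tree consists of the root value and the labels. These spectra form the family $\mathcal H_n$ of Ellard and Šmigoc [8], who proved that they are exactly the C-realizable lists. We recall the direction we need.

**Lemma 2.2** ([8])**.** *Every C-realizable list is the spectrum of a tree.*

*Proof.* The list $(0)$ is a single leaf. For a union, *join* two trees under a new root carrying the larger root value; the new label is the smaller one. Adding $t$ to the values of $v$ and its ancestors raises the root by $t$, lowers $\lambda_v$ by $t$ if $v$ is inner, and changes no other label. To raise $\lambda_v$, add $t$ on the union of two paths to the root, starting at a leaf under $v'$ and a leaf under $v''$. ∎

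An *$\varepsilon$-test* for $\mathcal C$ is an algorithm whose input is a rational list $\Gamma$ in $[-1,1]$. It must accept if $(1;\Gamma)\in\Pi_{\mathcal C}$ and reject if $(1+\varepsilon;\Gamma)$ is not realizable. Such a test answers our question: let $X$ consist of the zero lists and the lists $(\lambda_1;\Gamma)$ for which $(1+\varepsilon)\Gamma/\lambda_1$ lies in $[-1,1]$ and is accepted.

By (G), a test remains valid when $\varepsilon$ is increased. So we assume from now on that $1/\varepsilon$ is an integer, and it suffices to produce $6\varepsilon$-tests.

## 3. Moving many eigenvalues at once

For a real square matrix $M$ put $\nu(M)=\sum_j\max_i\max(0,-m_{ij})$. This quantity is subadditive, and $\nu(x\xi^T)\le\|x\|_\infty\|\xi\|_1$. We use Brauer's theorem [6]: if $Mx=\lambda x$ with $x\neq0$, then adding $xy^T$ to $M$ replaces $\lambda$ by $\lambda+y^Tx$ and keeps the other eigenvalues.

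**Lemma 3.1.** *(i) If $M$ has all row sums $r$ and spectrum $(r;\Gamma)$, and $t\ge\nu(M)$, then $(r+t;\Gamma)$ is realized by a nonnegative matrix with all row sums $r+t$.*

*(ii) Let $0\le r_1\le\dots\le r_q$. Let $M_i$ have spectrum $\Gamma_i$, row sums at most $r_i$, and $\nu(M_i)\le\nu_i$. If $\rho\ge r_i+\nu_i+\dots+\nu_q$ for all $i$, then $(\rho;\Gamma_1\cup\dots\cup\Gamma_q)$ is realizable with Perron root $\rho$.*

*Proof.* (i) Add $\mathbf1y^T$, where $y\ge0$ has sum $t$ and $y_j\ge-m_{ij}$ for all $i,j$.

(ii) Start with the $1\times1$ matrix $A=(\rho-\sum\nu_i)$. At step $i$ the common row sum of $A$ is at least $r_i$. Choose $Z\ge0$ so that $\left[\begin{smallmatrix}A&0\\Z&M_i\end{smallmatrix}\right]$ has constant row sums, and apply (i) with $t=\nu_i$. ∎

The next lemma is classical pole placement by a last row; compare [16]. Let $H$ be a real $m\times m$ matrix with ones on the superdiagonal and zeros above it. Let $P_k$ and $Q_k$ be the characteristic polynomials of its principal submatrices on $\{1,\dots,k\}$ and $\{k+1,\dots,m\}$, with $P_0=Q_m=1$. Put $P=P_m$ and $v=(P_0,\dots,P_{m-1})^T$. Expansion along last rows gives
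$$(zI-H)v(z)=P(z)\mathbf e_m.\tag{2}$$

**Lemma 3.2.** *Every real monic polynomial $F$ of degree $m$ is the characteristic polynomial of $H+\mathbf e_m\omega^T$ for a real vector $\omega$. If the contour $\mathcal K$ winds once around each eigenvalue of $H$, then*
$$\omega_k=\frac1{2\pi i}\oint_{\mathcal K}\Big(1-\frac{F(w)}{P(w)}\Big)Q_k(w)\,dw .$$

*Proof.* By (2), the characteristic polynomial is $P-\omega^Tv$. Since $P_0,\dots,P_{m-1}$ form a basis of the polynomials of degree less than $m$, the vector $\omega$ exists, and $1-F/P=\omega^T(zI-H)^{-1}\mathbf e_m$. The right side of the formula is therefore $\omega^TQ_k(H)\mathbf e_m$. Expansion along first columns gives $Q_{k-1}=zQ_k-\sum_{j\ge k}h_{jk}Q_j$, whence $Q_k(H)\mathbf e_m=\mathbf e_k$ by downward induction. ∎

Given a scale $\eta>0$ and a centre $c$, put
$$h_{c,k}(x)=\Big(\frac{x-c}{2\eta}\Big)^k,\qquad h_{c,k}(\Gamma)=\sum_{x\in\Gamma}h_{c,k}(x),\qquad d_c(\Gamma,\Delta)=\sum_{k\ge1}|h_{c,k}(\Gamma)-h_{c,k}(\Delta)|.$$
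Within $\eta$ of $c$, the $j$th derivative of $h_{c,k}$ has modulus at most $(k/\eta)^j2^{-k}$. If $\Gamma$ and $\Delta$ have equal length and lie within $\eta$ of $c$, the logarithmic series gives
$$f_\Gamma(w)/f_\Delta(w)=\exp u\quad\text{with }|u|\le d_c(\Gamma,\Delta),\qquad\text{for }|w-c|\ge2\eta.\tag{3}$$
We combine this with $|1-\exp u|\le2|u|$, valid for $|u|\le1$.

## 4. A polynomial-time substitute for Group 2

In this section $\eta=\varepsilon^2/18$ and all lists lie in $[-1,1]$. Let $\langle x\rangle_\eta$ be $x$ rounded toward zero to a multiple of $\eta$. The *cell* $c$ is the set where $\langle x\rangle_\eta=c$, and $\Gamma_c$ is the part of $\Gamma$ in that cell. There are $2/\eta+1$ cells.

The *type* $\tau$ of a block $B$ is the set of cells that it meets. Put $a_\tau=\max(0,\max\tau)=\langle a(B)\rangle_\eta$. Call $\tau$ *tame* if $|c|\le a_\tau$ for all $c\in\tau$. A block whose type is not tame has an entry below $-a(B)$, and hence no other negative entry. It therefore has at most two entries, one in each cell of its type.

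**Lemma 4.1.** *Let $\Delta$ be a union of blocks $B_1,\dots,B_N$ of type $\tau$, together with any number of zeros if $\tau$ is tame and contains $0$. Suppose that $\Gamma_c$ and $\Delta_c$ have equal length for every $c$, and that $d=\sum_cd_c(\Gamma_c,\Delta_c)\le1$. Then $\Gamma$ is the spectrum of a real matrix $M$ with row sums at most $r=a_\tau+2\varepsilon$ and*
$$\nu(M)\le\sum_ie(B_i)+300\,d/\varepsilon^2 .$$

*Proof.* For a block $B$ write $f_B=z^l-g_1z^{l-1}-\dots-g_l$, so that $g_1=\Sigma(B)$. If $l\ge2$, then $B=(a,-b_1,\dots,-b_{l-1})$ and $g_k=aE_{k-1}-E_k$, where $E_k$ is the $k$th elementary symmetric function of the $b_j$. Every proper subsum of the $b_j$ is at most $a$. Hence $kE_k\le aE_{k-1}$, and $g_k\ge0$, for $k\ge2$.

Use the companion matrix with first column $(g_1,\dots,g_l)^T$. Form the direct sum of the companions of $z^s,f_{B_1},\dots,f_{B_N}$, where $s$ is the number of added zeros, and fill the superdiagonal with ones. The resulting matrix $H$ has $P=f_\Delta$ and is nonnegative off the diagonal.

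The eigenvalues of $H$ are at most $r-\varepsilon$, so $rI-H$ is a nonsingular M-matrix. Its principal minors are positive, and its inverse is nonnegative with spectral radius at most $1/\varepsilon$. The diagonal of that inverse and the last row of (2) give
$$\frac{P_{k-1}(r)Q_k(r)}{P(r)}\le\frac1\varepsilon,\qquad \frac{P(r)}{P_{m-1}(r)}\le r-h_{mm}\le4 .$$

Take $\omega$ from Lemma 3.2 with $F=f_\Gamma$. Put $U=\operatorname{diag}v(r)$ and $M=U^{-1}(H+\mathbf e_m\omega^T)U$. By (2), all row sums are $r$ except the last, which is $r-F(r)/P_{m-1}(r)<r$. Also
$$\nu(M)\le\sum_ie(B_i)+\sum_k|\omega_k|\frac{P_{k-1}(r)}{P_{m-1}(r)}\le\sum_ie(B_i)+\frac4\varepsilon\sum_k\frac{|\omega_k|}{Q_k(r)}.\tag{4}$$

Let $\mathcal K$ bound the union of the discs of radius $2\eta$ centred at the points of $\tau$. Its length is at most $12\pi$, and $|1-F/P|\le2d$ on it by (3).

Fix $w\in\mathcal K$ and a block $B_i$, and consider the ratios $|w-x|/(r-x)$ for $x\in B_i$. All are at most $3/\varepsilon$. One is at most $3\eta/\varepsilon$, because $B_i$ meets every cell of $\tau$. At most one of the others exceeds 1. This is clear if $\tau$ is not tame; if it is tame, then $|w|\le r-\varepsilon$, so negative entries give ratios at most 1. Thus
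$$|f_{B_i}(w)|/f_{B_i}(r)\le9\eta/\varepsilon^2=1/2 .$$

As $k$ runs through the $i$th companion matrix ($0\le i\le N$), of order $l$, the polynomial $Q_k$ runs through $z^jf_{B_{i+1}}\cdots f_{B_N}$ for $0\le j<l$. Since either $|w|\le r-\varepsilon$ or $l\le2$, we have $\sum_{j<l}(|w|/r)^j\le3/\varepsilon$. Therefore $\sum_k|Q_k(w)|/Q_k(r)\le6/\varepsilon$. By Lemma 3.2, the last term of (4) is at most $(4/\varepsilon)\cdot6\cdot2d\cdot(6/\varepsilon)=288d/\varepsilon^2$. ∎

We also need a form of iterated rounding, in the spirit of Beck and Fiala [1].

**Lemma 4.2.** *Let $p$ be a point of a polytope and let $\phi_0,\phi_1,\dots$ be linear functionals. There is a vertex $p_0$ with $\phi_0(p_0)\le\phi_0(p)$ such that, for each $i\ge1$, $|\phi_i(p_0)-\phi_i(p)|$ is at most the oscillation of $\phi_i$ on some face of dimension at most $i$.*

*Proof.* Put $p_i=p$ when $i$ is at least the dimension, and let $\mathcal F_i$ denote the smallest face containing $p_i$. Going down, let $p_i$ be a vertex minimizing $\phi_0$ on
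$$\{x\in\mathcal F_{i+1}:\phi_j(x)=\phi_j(p)\text{ for }1\le j\le i\}.$$
Then $\dim\mathcal F_i\le i$, both $p_0$ and $p_i$ lie in $\mathcal F_i$, and $\phi_i(p_i)=\phi_i(p)$ for $i\ge1$. ∎

**Theorem 4.3.** *For each rational $\varepsilon>0$ there is a set $X$ such that the $(X,\Pi_{\mathbb Q})$-Problem is in P and*
$$\Pi_{\mathcal C(\mathbb Q)}^{+\varepsilon}\subseteq X\subseteq\Pi_{\rm QNIEP}\qquad\text{for }\mathcal C={\rm SP},\ {\rm Pe}_1,\ {\rm Bo}.$$

*Proof.* We construct a $5\varepsilon$-test. It uses a constant $\delta=\delta(\varepsilon)$, chosen at the end, with $\eta/\delta$ an integer. Constants in $O(\cdot)$ depend on $\varepsilon$ but not on $\delta$ or $n$.

*The test.* Round the $n-1$ input entries down to multiples of $\varepsilon/n$, obtaining $\Gamma=(\mu_1,\dots,\mu_{n-1})$. Consider all blocks with entries on this grid. The moduli of the entries of a block add up to at most 3. The *class* of a block records:

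- its type;
- the multiset of the numbers $\langle x\rangle_{\delta^2}$, over its entries with $|x|\ge\delta$;
- the integer $\lfloor s/\delta\rfloor$, where $s$ is the sum of its other entries.

The number of classes does not depend on $n$. Call the level sets of $\langle\cdot\rangle_\delta$ *fine cells*. A *plan* consists of an integer $N_\kappa\in[0,n]$ for each class $\kappa$, and an integer $n_{J\tau}\in[0,n]$ for each fine cell $J$ and type $\tau$.

Let $m_g(B)$ be the multiplicity of $g$ in $B$. We accept if, for some plan, the following variant of the configuration program of Gilmore and Gomory [13] has a real solution $x_B,y_{j\tau}\ge0$:
$$\sum_{B\in\kappa}x_B=N_\kappa,\tag{5}$$
$$\sum_\tau y_{j\tau}=1,\qquad\sum_{j:\,\mu_j\in J}y_{j\tau}=n_{J\tau},\tag{6}$$
$$\sum_{B\text{ of type }\tau}m_g(B)x_B=\sum_{j:\,\mu_j=g}y_{j\tau}\quad\text{for all types $\tau$ and grid points }g,\tag{7}$$
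$$t+\sum_{a(B)\ge t}e(B)x_B\le1+\varepsilon\quad\text{for }t\in\eta\mathbb Z\cap[0,1].\tag{8}$$
For inputs coming from Group 2, Lemma 2.1 supplies a plan and an integer solution.

*Running time.* There are polynomially many plans. Write each block with its nonnegative entry first, if it has one, and its negative entries by nonincreasing modulus. Every nonempty initial segment is then a block. Let the *state* of a block consist of its class, its last entry, $a(B)$, $\Sigma(B)$ and $s$. There are polynomially many states, and a state determines which entries may be appended and which state results.

Blocks are thus paths from the empty state in an acyclic graph of polynomial size. The multiplicities $m_g$ count arcs, while the class, $a$ and $e$ depend on the final state. Using one flow for each class, and decomposing flows into paths, we see that (5)–(8) is equivalent to a linear program of polynomial size.

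*Rounding $y$.* Suppose that the test accepts. Equations (6) define a product of transportation polytopes, whose vertices are partitions $\Gamma=\bigcup_\tau\Gamma^\tau$. Apply Lemma 4.2 with $\phi_0=0$ and the functionals
$$\sum_{j:\,\langle\mu_j\rangle_\eta=c}y_{j\tau}h_{c,k}(\mu_j),$$
listed by increasing $k\ge1$. Those of degree $k$ have index $O(k)$.

Along an edge of a transportation polytope only the variables on one simple cycle change. That cycle visits each type at most once, so it involves $O(1)$ indices $j$. The directions of a face of dimension $i$ are spanned by $i$ edges, so only $O(i)$ indices vary on it. Since the totals on fine cells are fixed, in computing oscillations we may replace $h_{c,k}(\mu_j)$ by
$$h_{c,k}(\mu_j)-h_{c,k}(\langle\mu_j\rangle_\delta)=O(\delta k2^{-k}).$$
Hence each functional of degree $k$ changes by $O(\delta k^22^{-k})$.

*Rounding $x$.* Compare two blocks of one class. Their entries of modulus at least $\delta$ form at most $3/\delta$ pairs, each within one cell and at distance less than $\delta^2$. Their remaining entries have sums differing by less than $\delta$, and sums of squares at most $3\delta$. So the overflows differ by $O(\delta)$, and the numbers $h_{c,k}(B_c)$ differ by $O(\delta k2^{-k})$.

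Fix $\tau$. For each class $\kappa$ of type $\tau$, take $N_\kappa$ copies of the simplex of probability distributions on $\kappa$, each with the point $(x_B/N_\kappa)$. Apply Lemma 4.2 to the product of these simplices. Let $\phi_0$ be the total number of entries and $\phi_1$ the total overflow, followed by the totals of $h_{c,k}(B_c)$ by increasing $k$. At most $i$ factors vary on a face of dimension $i$. We obtain a family of blocks, with union $\Delta^\tau$, whose overflow differs from its fractional value by $O(\delta)$. Its totals of degree $k$ differ from theirs by $O(\delta k^22^{-k})$.

*Realization.* The class of a block determines its number of entries in each cell $c\ne0$. By (5)–(7), $\Delta^\tau_c$ and $\Gamma^\tau_c$ therefore have equal length for $c\ne0$. By the choice of $\phi_0$, the list $\Delta^\tau_0$ is no longer than $\Gamma^\tau_0$. It can be shorter only if $\tau$ is tame and contains 0, and then we pad it with zeros, which changes no $h_{0,k}$.

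By (7), $\sum_cd_c(\Gamma^\tau_c,\Delta^\tau_c)=O(\delta)$. For small $\delta$, Lemma 4.1 gives each nonempty $\Gamma^\tau$ a matrix $M_\tau$ with row sums at most $a_\tau+2\varepsilon$ and
$$\nu(M_\tau)\le\sum_{B\text{ of type }\tau}e(B)x_B+O(\delta).$$
The number of types does not depend on $\delta$, so we can fix $\delta$ so that the error terms total at most $\varepsilon$. By (8) and Lemma 3.1(ii), $(1+4\varepsilon;\Gamma)$ is realizable. By (G), undoing the initial rounding costs at most $\varepsilon$ more. ∎

## 5. Stability of C-realizable lists

A tree need not split into parts with one nonnegative entry, so Lemma 4.1 does not apply to Group 3. Instead we rebuild the tree, almost without changing its power sums, so that nearly all of it consists of repeated subtrees. Repeated subtrees can then be coupled into Jordan chains.

In this section $\eta=\varepsilon/24$ and $L=\lceil2\log n\rceil$, and $n$ is large in terms of $\varepsilon$. Bounds written $O(\cdot)$ and $o(1)$ depend only on $\varepsilon$. The *tags* are the multiples of $\eta/2$ in $[-1-\eta,1+\eta)$. Their number is $D=O(1)$, and $\Gamma_c$ now denotes the entries that have been given the tag $c$.

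**Lemma 5.1.** *Let $1/\zeta\ge(\log n)^2$ be an integer. Let $\Gamma,\Delta$ be lists of length $n-1$ in $[-1,1]$ with $s_k(\Gamma)=s_k(\Delta)$ for $k\le L+\zeta^{-3}$. Each entry can be given a tag within $2\eta/3$ of it so that, for every $c$, the lists $\Gamma_c$ and $\Delta_c$ can be matched with differences at most $6\zeta$, and $d_c(\Gamma_c,\Delta_c)=o(1)$.*

*Proof.* Put $q=\zeta^{-3}$. Let $\psi_t(x)$ be the probability that a binomial variable with parameters $q$ and $(1+x)/2$ is at most $q(1+t)/2$. This is a polynomial of degree at most $q$, mapping $[-1,1]$ into $[0,1]$. By Hoeffding's inequality it is within $\exp(-1/(2\zeta))$ of 1 for $x\le t-\zeta$, and of 0 for $x\ge t+\zeta$. This error is smaller than any fixed power of $1/n$.

Let $t$ be a multiple of $\eta/2$ with $|t|\le1+\eta$. Give each entry $x$ the weight $\psi_t(x)$ if it lies in the window $(t-\zeta,t+\zeta)$, the weight 1 to the left of the window, and the weight 0 to its right. For $0\le k\le L$, the polynomial $\psi_th_{c,k}$ has the same sum on both lists, and $|h_{c,k}|\le n^{O(1)}$ on $[-1,1]$. So the weighted sums of $h_{c,k}$ on $\Gamma$ and $\Delta$ differ by $O(1/n)$.

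Vary the weights in the window within $[0,1]$, preserving the $L+1$ differences of weighted power sums of degrees $0,\dots,L$, until at most $L+1$ weights are fractional. The total weights of the two lists differ by less than 1, so these weights can be rounded to 0 or 1 with equal totals. Let $\Gamma(t)$ and $\Delta(t)$ be the entries of weight 1. Comparing $h_{c,k}$ in the window with its value at $t$ gives
$$h_{c,k}(\Gamma(t))-h_{c,k}(\Delta(t))=O(L\zeta k2^{-k}+1/n)\qquad(|c-t|\le\eta/2,\ k\le L).$$

Put $\Gamma_c=\Gamma(c+\eta/2)\setminus\Gamma(c)$, and define $\Delta_c$ likewise. These lists have equal length. The terms with $k>L$ contribute at most $2n2^{-L}\le2/n$ to $d_c$, so $d_c=o(1)$.

For the matching, the equality of the sums of $\psi_{s+\zeta}$ shows that $\Gamma$ has no more entries $\le s$ than $\Delta$ has entries $\le s+2\zeta$, and conversely. So the sorted lists differ entrywise by at most $2\zeta$. Sorting first by tag and then by size only permutes entries within windows. After this sorting the lists differ entrywise by at most $6\zeta$. ∎

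**Lemma 5.2.** *Let $N\ge(\log n)^6$ be an integer and let $T$ be a tree with $n$ leaves and root value 1. Suppose that $O(N)$ entries of its spectrum, including the root value, are marked, and that each other entry has a tag within $2\eta/3$ of it. Then there is a tree $T^*$ with $n$ leaves and marked root value 1, whose entries are again marked or tagged, such that:*

*(i) its marked entries are those of $T$, each moved by at most $3N^{-3}$;*

*(ii) the lists $\Delta_c$ and $\Delta_c^*$ of entries tagged $c$ in the two trees have equal length, lie within $3\eta/4$ of $c$, and satisfy $d_c(\Delta_c,\Delta_c^*)=o(1)$;*

*(iii) $T^*$ arises from a tree with $O(N^5)$ leaves, its skeleton, by hanging subtrees at some of the leaves. These subtrees have no marked labels and fall into groups of $L$ copies, identical in values and in the tags of their labels.*

*Proof.* Put $\theta=N^{-3}$. The *rank* of a subtree of $T$ with $l$ leaves is the pair $(t,\lfloor\log l\rfloor)$, where $t$ is its root value rounded up to a multiple of $\theta$. Ranks are ordered lexicographically, and there are $O(\theta^{-1}\log n)$ of them. We turn $T$ into a forest, whose spectrum is the union of those of its trees, by two operations.

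*Rounding.* Take an untouched subtree with root $v_0$, such that the parent of $v_0$, if there is one, has its value in $\theta\mathbb Z$. Let $t$ be the first coordinate of its rank and let $I=(t-\theta,t]$. Form a path $v_0,\dots,v_q$ by passing to a child with value in $I$ for as long as possible. If both children qualify, choose one with at least as many leaves as the other. Every subtree hanging from this path has smaller rank.

Choose $u$ uniformly in $I$. Give $v_i$ the value $t$ if $\rho_{v_i}\ge u$, and the value $t-\theta$ otherwise. If $v_i$ and $v_{i+1}$ receive equal values, the new label of $v_i$ equals the value of its other child. In that case delete $v_i$, put $v_{i+1}$ in its place, and detach the other subtree as a separate tree. The root value of that tree inherits the tag or mark of the deleted label.

What remains of the path is called the *head*. It consists of $v_q$ and at most one other node, which has value $t$. The children of $v_q$ have values at most $t-\theta$, and the parent of $v_0$ has value at least $t$. If $t=0$, no value changes. So we again have a forest.

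Let $\delta_i$ be the change of value at $v_i$; it has mean zero. The entries of the spectrum change by $\delta_0$ (the parent's label, or the root value), by the numbers $\delta_{i+1}-\delta_i$, and by $-\delta_q$ if $v_q$ is inner. Both the old and the new values are monotone along the path, so the moduli of these changes total at most $4\theta$.

*Copying.* We work with disjoint subtrees called *pieces*. A piece is *free* if it is a whole tree of the forest, and *attached* otherwise. Its entries are its labels, together with its root value if it is free. Its *signature* is the vector of the sums $\sum\lfloor n^2h_{c,k}(x)\rfloor$ over its entries tagged $c$, for all $c$ and $0\le k\le L$. The total signature of a set of pieces takes at most $2^p$ values, for an integer $p=O(\log^2n)$.

We use the sunflower lemma as Erdős and Sárközy [11] did for subset sums. It states that among more than $p!(L-1)^p$ sets of size $p$ there are $L$ whose pairwise intersections coincide [10]. Any $2p^2L$ pieces have at least $(2pL)^p$ subsets of size $p$, and $(pL)^p$ of these share a signature. Removing the common part of a sunflower leaves $L$ disjoint nonempty sets of pieces with equal cardinality and equal signature.

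Suppose that these pieces have no marked entries, and that they are all free or all attached with the same root value. Replace each of the $L$ sets by a copy of the first, and declare all the pieces involved *finished*. This preserves the number of entries with each tag. For $k\le L$, it changes the total of $h_{c,k}$ by at most $n^{-2}$ per entry replaced.

*The process.* Initially $T$ is a single free piece and the skeleton is empty. Treat the ranks in decreasing order; a rounded piece keeps the rank it had before rounding. The pieces of a given rank are of three kinds: free, attached with root value $t$, and attached with root value $t-\theta$. Apply copying for as long as some kind has $2p^2L$ unfinished pieces without marked entries. Since $p^2L=O(\log^5n)$, only $O(N)$ unfinished pieces of this rank remain.

Now *open* each of them: round it if it is free, move its head into the skeleton, and round the at most three subtrees below the head. These become attached pieces, and the trees detached by the roundings become free pieces. All new pieces have smaller rank. Hence the process ends after $Z=O(N\theta^{-1}\log n)=O(N^5)$ openings and at most $4Z$ roundings.

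Each node is rounded at most once. So every entry stays within $3\theta$ of the entry of $T$ from which it derives. This proves (i) and the distance bound in (ii).

By Taylor's formula, one rounding changes the total of $h_{c,k}$ on the entries tagged $c$ by a term of conditional mean zero and size $O(\theta k2^{-k})$, plus $O(\theta^2k^22^{-k})$. The terms of conditional mean zero are orthogonal. The accumulated change therefore has expected modulus
$$O\big(k^22^{-k}(\theta\sqrt Z+\theta^2Z)\big)=O(k^22^{-k}N^{-1/2}).$$
Fix an outcome for which the sum of these moduli over $c$ and $k$ is $O(N^{-1/2})$. Finished pieces are never changed again, so copying contributes $O(L/n)$ in the degrees $k\le L$. Higher degrees contribute $O(1/n)$ to $d_c$. This proves (ii).

The finished free pieces form $L$ identical collections. Join each collection into one tree, in the same way, as in Lemma 2.2. Then join all the trees of the forest, which adds at most $Z+L$ inner nodes to the skeleton. Joining preserves the spectrum, and (iii) follows. ∎

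The next lemma lets us insert arbitrary forward links between leaves without changing the labels. Its inductive step is a nonsymmetric variant of a construction of Fiedler [12].

**Lemma 5.3.** *Consider a tree with root value $\rho$, and let $V$ be the diagonal matrix of its leaf values in left-to-right order. Let $W\ge0$ be strictly upper triangular with row sums at most $\varepsilon$. Then there is a matrix $R\ge V+W$, with all row sums $\rho+\varepsilon$, whose other eigenvalues are the labels.*

*Proof.* We first find, by induction, a matrix $C\ge V+W$ having the spectrum of the tree, such that $C-W$ has row sums at most $\rho$. For a leaf take $C=V$.

Let $C',C''$ be the matrices for the two subtrees below the root, with Perron roots $\rho',\rho''$. Put $\alpha=\rho-\rho'$ and $\beta=\rho-\rho''$. Let $w\ge0$ be a left Perron vector of $C'$ with sum 1, and let $u\ge0$ be a right Perron vector of $C''$ with largest entry $u_j=1$. With $W_{12}$ the upper right block of $W$, put $E=W_{12}+\alpha\mathbf1\mathbf e_j^T$. Since $w^TEu\ge\alpha$, there is $b\in[0,\beta]$ with $b\,w^TEu=\alpha\beta$. The matrix
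$$C=\begin{bmatrix}C'&E\\ b\,uw^T&C''\end{bmatrix}$$
satisfies the bound on row sums. Its characteristic polynomial is
$$\det(zI-C')\det(zI-C'')\Big(1-\frac{\alpha\beta}{(z-\rho')(z-\rho'')}\Big).$$
So $\rho'$ and $\rho''$ are replaced by $\rho$ and $\rho'+\rho''-\rho$, as required.

Finally take $R=C+((\rho+\varepsilon)\mathbf1-C\mathbf1)\pi^T$, where $\pi\ge0$ is a left Perron vector of $C$ with sum 1, and apply Brauer's theorem to the transpose. ∎

For the hanging subtrees we use a row-sum version of the Soules bases [9].

**Lemma 5.4.** *For a tree with root value $\rho$ there is a nonnegative matrix $A$, with all row sums $\rho$, having a basis of eigenvectors $\mathbf1,(x_v)$ with $Ax_v=\lambda_vx_v$ and $\|x_v\|_\infty\le1$. The dual basis consists of a probability vector $\pi$ and vectors $\xi_v$ with $\|\xi_v\|_1\le2$.*

*Proof.* For a leaf take $A=(\rho)$. Otherwise, with $\alpha,\beta$ as above, choose $q\in[0,1]$ with $\alpha(1-q)=\beta q$, and put
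$$A=\begin{bmatrix}A'&\alpha\mathbf1\pi''^T\\ \beta\mathbf1\pi'^T&A''\end{bmatrix},\quad\pi=\begin{bmatrix}(1-q)\pi'\\ q\pi''\end{bmatrix},\quad x_{\rm root}=\begin{bmatrix}q\mathbf1\\-(1-q)\mathbf1\end{bmatrix},\quad\xi_{\rm root}=\begin{bmatrix}\pi'\\-\pi''\end{bmatrix}.$$
Extend the other vectors by zeros. The assertions follow by multiplication. ∎

**Theorem 5.5.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $(\lambda_1;\Delta)$ be the spectrum of a tree with $n$ leaves and root value $\lambda_1$, for instance any C-realizable list. Let $\Gamma$ be a list of $n-1$ numbers in $[-\lambda_1,\lambda_1]$ with*
$$s_k(\Gamma)=s_k(\Delta)\qquad\text{for }1\le k\le(\log2n)^C.$$
*Then $((1+\varepsilon)\lambda_1;\Gamma)$ is realizable.*

*Proof.* We may assume $\lambda_1=1$, and it suffices to obtain the Perron root $1+2\varepsilon$. We may also assume that $n$ is large, since for bounded $n$ a large $C$ forces $\Gamma=\Delta$ by Newton's identities.

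*Preparing the tree.* Put $N_0=\lceil\log n\rceil^6$, $N_{i+1}=N_i^{11}$ and $\zeta=N_D^{-2}$. For suitable $C$, Lemma 5.1 applies. There are only $D$ tags, so for some $N\in\{N_0,\dots,N_D\}$ every $\Delta_c$ has either at most $N$ or more than $N^{11}$ entries. Mark the root value and the entries of the short lists $\Delta_c$, and apply Lemma 5.2. Let $S=O(N^5)$ be the number of leaves of the skeleton.

As in Lemma 2.2, lower each skeleton label by at most $n^{-2}$, so that these labels become distinct multiples of $n^{-3}$. The hanging subtrees are unaffected, and the root value becomes $\rho\le1+1/n$. For each long list we now have $d_c:=d_c(\Gamma_c,\Delta_c^*)=o(1)$.

*A realization with Jordan chains.* Put $W_{ij}=\varepsilon$ when $i<j$ are skeleton leaves that are consecutive within one group of copies, and $W_{ij}=0$ otherwise. Apply Lemma 5.3 to the skeleton to obtain $R$, with row sums $r=\rho+\varepsilon\le3$. Its eigenvalues are at least $n^{-3}$ apart. By Lagrange interpolation, its spectral projections have $\ell^\infty$ operator norm at most
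$$\Xi=(6n^3)^S .$$

Let $A_i,\pi_i$ come from Lemma 5.4 for the subtree at leaf $i$, which may be that leaf alone. Make the same choices for identical copies. Define a matrix of order $n$ by the blocks
$$M_{ii}=A_i+(R-V)_{ii}\mathbf1\pi_i^T,\qquad M_{ij}=W_{ij}I+(R-W)_{ij}\mathbf1\pi_j^T\quad(i\ne j).$$
The term $W_{ij}I$ occurs only between identical copies. The matrix $M$ is nonnegative and has row sums $r$.

On vectors that are constant on each block, $M$ acts as $R$. Since $\pi_i^Tx_v=0$, it acts on the $L$ copies of a vector $x_v$ as a Jordan block with diagonal $\lambda_v$ and superdiagonal $\varepsilon$.

We work in the basis formed by $\mathbf1$, the other lifted eigenvectors of $R$, normalized in $\ell^\infty$, and the vectors $x_v$. The dual vectors have $\ell^1$ norm at most $\Xi$ for skeleton labels and at most 2 for the other labels. Consider adding $t$ to the entry $(i,j)$ in this basis, where neither index is that of $\mathbf1$. This preserves the row sums of $M$. It increases $\nu(M)$ by at most $\Xi|t|$ if $j$ belongs to the skeleton, and by at most $2|t|$ otherwise.

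*Placing the eigenvalues.* Fix a tag $c$ with $m>N^{11}$ entries. List its $s\le S$ skeleton vectors first and then its Jordan blocks. On their span $M$ is bidiagonal. Complete its superdiagonal $\kappa_1,\dots,\kappa_{m-1}$ by putting $\epsilon_0/\Xi$ in the first $s$ positions and $\epsilon_0$ between successive Jordan blocks, where $\epsilon_0=\varepsilon n^{-2}$. Over all tags this adds $O(1/n)$ to $\nu$.

Counting from the end, only every $L$th link is a junction between Jordan blocks, and $n^{-2/L}\ge1/2$. Hence
$$\kappa_k\cdots\kappa_{m-1}\ge\begin{cases}(\varepsilon/2)^{m-k}&\text{if }k>s,\\(\varepsilon/2)^{m-k}(n^2\Xi)^{-S}&\text{if }k\le s.\end{cases}$$

A diagonal similarity turns the superdiagonal into ones. By Lemma 3.2, adding $y_k=\omega_k/(\kappa_k\cdots\kappa_{m-1})$ in position $(m,k)$, for all $k$, changes the spectrum of this part to $\Gamma_c$. Integrating over $|w-c|=2\eta$ and using (3) gives
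$$|\omega_k|\le4\eta\,d_c\,(3\eta)^{m-k}\le d_c\,(\varepsilon/8)^{m-k}.$$
Thus $|y_k|\le d_c4^{-(m-k)}$ for $k>s$. For $k\le s$,
$$\Xi|y_k|\le d_c4^{-(m-k)}(n^2\Xi)^{S+1}\le d_c2^{-(m-k)},$$
because $(S+1)\log(n^2\Xi)=O(N^{10}\log n)$ while $m-k\ge N^{11}-S$. After all long lists have been treated, $\nu(M)=o(1)$.

Apply Lemma 3.1(i). It remains to correct the $O(N)$ marked labels. Each is within $6\zeta+3N^{-3}+n^{-2}$ of its partner in $\Gamma$, so by (G) this costs $o(1)$. Therefore $(1+\varepsilon+o(1);\Gamma)$ is realizable. ∎

**Example 5.6.** Theorem 5.5 reaches lists far outside Group 3. Let $\mathcal T$ be the Chebyshev polynomial of degree $K+1$, and let $Y_\pm$ be the list of roots of $\mathcal T(2z-1)=\pm1$. These lists lie in $[0,1]$ and share their first $K$ power sums. Let $\Gamma$ consist of $m$ copies of $Y_-\cup(-Y_+)$, with $K=\lceil(2\log m)^C\rceil$ and $m$ large. Comparison with $m$ copies of $Y_-\cup(-Y_-)$ shows that $(1+\varepsilon;\Gamma)$ is realizable.

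On the other hand, for each $u\ge0$ the three moves of Group 3 preserve the inequality $\sum\operatorname{sgn}(x)\max(0,|x|-u)\ge0$. Take $u=\max Y_-=\cos^2\frac{\pi}{2K+2}$, and note that $1\in Y_+$. Then $(\lambda_1;\Gamma)$ can be C-realizable only if
$$\lambda_1\ge m(1-u)\ge m/(K+1)^2=n^{1-o(1)}.$$

## 6. The decision problem for Group 3

**Theorem 6.1.** *For each rational $\varepsilon>0$ there is a set $X$ with*
$$\Pi_{{\rm BMS}(\mathbb Q)}^{+\varepsilon}\subseteq X\subseteq\Pi_{\rm QNIEP}$$
*such that, on lists of length $n$, the $(X,\Pi_{\mathbb Q})$-Problem is solvable in time $2^{(\log2n)^{O(1)}}$ times a polynomial in the input size. The implied constant depends on $\varepsilon$.*

*Proof.* We give a $6\varepsilon$-test. Put $G=n/\varepsilon$, $\rho=G+2n$ and $K=\lceil(\log2n)^C\rceil$, with $C$ an integer for which Theorem 5.5 holds. Round the entries of $G\Gamma$ down to integers, obtaining $\Gamma'$. Accept if some tree with $n$ leaves, integer values and root value $\rho$ has labels with the same first $K$ power sums as $\Gamma'$.

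To decide this, record for each integer tree its number of leaves (at most $n$), its root value (at most $\rho$), and the first $K$ power sums of its labels. There are at most $n(\rho+1)(2n\rho^K+1)^K=2^{O(K^2\log 2n)}$ records. The attainable ones are found by dynamic programming, combining two records with a choice of root value.

Suppose that $(1;\Gamma)$ is C-realizable, and take a tree for $(G;G\Gamma)$. By the moves of Lemma 2.2, round each leaf value up and each label down to an integer. All values become integers, and the root value rises by less than $2n$. Raising one leaf further makes it equal to $\rho$. So the test accepts.

Conversely, if the test accepts, then $((1+\varepsilon)\rho;\Gamma')$ is realizable by Theorem 5.5. Apply (G) and divide by $G$. This realizes $\Gamma$ with Perron root $(1+\varepsilon)(1+2\varepsilon)+\varepsilon\le1+6\varepsilon$. ∎

### Discussion

The set of Theorem 4.3 cannot be taken inside $\Pi_{\rm SP}$ unless P = NP, even if we only ask it to cover SP and allow any fixed integer factor $t$ in place of $1+\varepsilon$. Indeed, consider items $b_1,\dots,b_m\in(0,1]$ and the list $(t;1,\dots,1,-b_1,\dots,-b_m)$ with $B-1$ ones. It lies in $\Pi_{\rm SP}^{+(t-1)}$ if the items fit in $B$ unit bins. If it lies in $\Pi_{\rm SP}$, they fit in $B+2t$ bins. For every fixed $c$, it is NP-hard to distinguish instances that fit in $B$ bins from those needing more than $B+c$ [18]. Our tests avoid this obstacle by certifying that a matrix exists without finding a packing.

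The exponents in our running times grow rapidly as $\varepsilon\to0$, and our matrices are in general not symmetric. We do not know whether Theorem 6.1 holds with polynomial time. The proof of Theorem 5.5 uses the tree throughout, which leaves a further question:

> *Does Theorem 5.5 hold for every realizable real list $(\lambda_1;\Delta)$?*
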